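# The Exact Price of Batch Sharing for Feature Acquisition with a Common Submodular Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch feature acquisition, each instance arrives with its own observed features and may query $q$ more at once. Asgaonkar, Jain and De sort the instances into $B$ buckets and let all instances in a bucket query the same batch. We determine the worst-case cost of this sharing when all instances have one monotone submodular gain and the benchmark picks the best batch for each observed index set.

First, one shared batch always retains a fraction $\rho=(1+1/e)/2\approx0.684$ of the benchmark. This follows from a sharp decoupling inequality for two dependent random sets. To our knowledge, its constant was only known to lie in $[1-1/e,\,3/4]$. Second, an example built from Poisson tails shows that no fixed number of buckets guarantees more than $\rho$, whatever the router or feature generator. With $n$ features, $q\to\infty$ and $n/q\to\infty$, the best guarantee for $(n/q)^{tq}$ buckets is $\rho+\Theta(t)+o(1)$ for fixed $t\in[0,1]$. Third, if the gain only has submodularity ratio $\gamma<1$, no fixed number of buckets guarantees any positive fraction.

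## 1 Introduction

A classifier often receives a partial record and may pay to complete some of it. A clinic, for example, sees patients who bring different earlier test results. It can order new tests to suit each record, or it can keep a few standard panels and assign one to each patient. Panels are easier to learn and deploy, but they may repeat information that a record already holds.

GENEX (Asgaonkar, Jain and De 2023) takes the second route. It hashes instances into $B$ buckets, with $B\le 8$ in the main experiments, and learns one batch, one generator and one classifier per bucket. We ask how much a method of this form must lose, even when all its parts are optimal.

### 1.1 Prior work and their limitations

Asgaonkar et al. show that their shared-batch surrogate is an upper bound on the per-instance loss. They then compare a greedy algorithm with the best *shared* batch of a bucket. Neither result bounds the distance between the shared and the per-instance optimum.

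For a submodular gain, this distance is a correlation gap between two random sets, the observed one and the acquired one. The general correlation gap (Calinescu et al. 2007; Agrawal et al. 2012) shows that making them independent preserves a $1-1/e$ fraction of the value. Fujii (2025) uses this bound for players who act without seeing each other's types, and proves it tight as the number of players grows. For two sets and a coverage function, the constant is $3/4$, by the calculation of Goemans and Williamson (1994). We know of no earlier determination of the constant for two sets and a general submodular function. Appendix B discusses further related work.

### 1.2 Our contributions

**A sharp decoupling inequality.** For monotone submodular functions, the two-set constant is exactly
$$\rho=\tfrac12\left(1+\tfrac1e\right).$$
In particular, coverage functions are not the worst case. The inequality also settles Fujii's gap for two players with independent types.

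**Limits of a mixture of experts.** Under a common submodular gain, any fixed number of buckets has the same worst-case guarantee $\rho$ as one bucket. When $q$ and $n/q$ grow, a constant improvement requires $(n/q)^{\Omega(q)}$ buckets. For partially monotone losses with such a gain, we obtain the exact worst-case loss ratio.

**Larger budgets and weaker assumptions.** For submodular gains, a shared batch that is $r$ times larger loses a worst-case fraction between $1/(2r+2)$ and $1/(2r+1)$. Under weak submodularity alone, the guarantee drops to zero.

## 2 Problem formulation

**Notations and problem setup.** Let $\mathcal I=[n]$ index the features. An instance has features $\mathbf x$, a label $y$ and a random observed set $O\subseteq\mathcal I$. We write $L(S)$ for the loss of predicting from $\mathbf x[S]$, and $f(S)=L(\emptyset)-L(S)$ for the *gain*. Every gain in this paper is nondecreasing with $f(\emptyset)=0$.

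Put $f(A\mid T)=f(A\cup T)-f(T)$. A gain is *submodular* if $f(A\mid T)\ge f(A\mid T')$ whenever $T\subseteq T'$.

**Assumption 1.** All instances have the same submodular gain $f$. The distribution of $O$ is arbitrary.

For example, let $L(S)=H(y\mid \mathbf x[S])$ be the Bayes cross-entropy, with $O$ independent of $(\mathbf x,y)$. The gain is then submodular whenever the features are conditionally independent given $y$ (Krause and Guestrin 2005).

**Problem statement.** We compare
$$\mathrm{OPT}_\infty(q)=\mathbb E\max_{|U|\le q}f(O\cup U)
\qquad\text{with}\qquad
\mathrm{OPT}_B(q)=\max_{|U_1|,\dots,|U_B|\le q}\ \mathbb E\max_{b\in[B]}f(O\cup U_b).$$
The first chooses a batch for each observed set. The second keeps $B$ batches and routes each instance to the best of them. We omit $q$ when it is clear.

A *$B$-bucket method* fixes sets $U_1,\dots,U_B$ of size at most $q$, chooses $b$ from $(O,\mathbf x[O])$, and predicts from $(O,b,\mathbf x[O\cup U_b])$. It may use private randomness. A trained GENEX model is such a method, including its generator and its fallback queries.

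**Bottlenecks.** There are two obstacles to an exact answer.

*(1) Short arguments fall below the true constant.* The quantity $\delta(A,C)=f(A\mid C)+f(C\mid A)$ satisfies the triangle inequality. Let $O'$ and $U'$ be copies of $O$ and $U$, independent of each other and of $(O,U)$. The path $O,U',O',U$ gives $\mathbb E\,\delta(O,U)\le3\,\mathbb E\,\delta(O,U')$, and hence a ratio of $2/3$. We will replace $3$ by $e$, using arbitrarily many copies.

*(2) Coverage examples stop at $3/4$.* Suppose that $O$ and $U$ cover an item with probabilities $p$ and $p'$. Independent copies cover it with probability $p+p'-pp'\ge\frac34\min\{1,p+p'\}$. A tight example must therefore be of a different kind.

## 3 Proposed approach

We proceed in three steps: (I) reduce the problem to a linear program over arrays, (II) solve that program, and (III) turn its solution into bounds for $B$ buckets. All proofs are in Appendix C.

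### 3.1 Reduction to arrays

**Definition 2.** An array $d:\mathbb Z_{\ge0}^2\to\mathbb R_{\ge0}$ is *admissible* if

- **(A1)** $d(k+1,l)+d(k,l+1)\le d(k,l)$ for all $k,l$, and
- **(A2)** $d$ is convex in each argument separately.

An admissible array is nonincreasing in each argument, and so is bounded.

**Proposition 3.**

**(1)** Let $f$ be a submodular gain and $(O,U)$ a pair of random sets. Let $T_{k,l}$ be the union of $k$ copies of $O$ and $l$ copies of $U$, all mutually independent. Then
$$d(k,l)=\big(\mathbb Ef(O\cup U)-\mathbb Ef(T_{k,l})\big)_+$$
is admissible.

**(2)** Let $d$ be admissible. Call $S\subseteq\{o_1,\dots,o_N,u_1,\dots,u_N\}$ *matched* if it contains some pair $\{o_j,u_j\}$. If $S$ has $k$ elements of type $o$ and $l$ of type $u$, put
$$g_d(S)=\begin{cases}d(0,0)&\text{if $S$ is matched,}\\ d(0,0)-d(k,l)&\text{otherwise.}\end{cases}$$
Then $g_d$ is a submodular gain.

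Take $O=\{o_J\}$ and $U=\{u_J\}$ with $J$ uniform in $[N]$. As $N\to\infty$, making these sets independent loses the fraction $d(1,1)/d(0,0)$ of the value. For instance,
$$\begin{pmatrix}16&8&3\\8&5&2\\3&2&1\end{pmatrix},$$
extended by zeros, is admissible. It already gives the ratio $11/16<3/4$.

### 3.2 The optimal array

Let $X$ be Poisson with mean $1$ and put $\pi_k=\mathbb E(X+1-k)_+$. Thus $\pi_0=2$, $\pi_1=1$ and $\pi_2=1/e$. Define
$$d^\star(k,l)=d^\star(l,k)=\pi_k-l\,\pi_{k+1}\qquad(l\le k).$$

**Proposition 4.**

**(1)** Every admissible array satisfies $d(1,1)\le\left(1-\frac1e\right)\frac{d(1,0)+d(0,1)}2$.

**(2)** The array $d^\star$ is admissible and attains equality.

Under $g_{d^\star}$, each single element has value $1$ and each pair $\{o_j,u_j\}$ has value $2$. Each pair $\{o_i,u_j\}$ with $i\ne j$ has value $1+1/e$.

**Theorem 5 (Sharp decoupling).** Let $f$ be a submodular gain and $(O,U)$ any pair of random sets. Let $U'$ be distributed as $U$ and independent of $O$. Then
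$$\mathbb Ef(O\cup U')\ \ge\ \frac1e\,\mathbb Ef(O\cup U)+\Big(1-\frac1e\Big)\frac{\mathbb Ef(O)+\mathbb Ef(U)}2\ \ge\ \rho\,\mathbb Ef(O\cup U).$$
The constant $\rho$ cannot be increased.

The first inequality says exactly that $\mathbb E\,\delta(O,U)\le e\,\mathbb E\,\delta(O,U')$.

The theorem also gives a training rule. Compute a batch for each training instance with any solver, and share the one that performs best on the whole training set. On that set, it retains a fraction $\rho$ of the solver's average gain.

**Corollary 6.** Two players have independent types, and each chooses an element from a set determined by their own type. Welfare is a nonnegative monotone submodular function of the chosen elements. The infimum of the ratio between the best expected welfare of such strategies and the full-information optimum is $\rho$.

This ratio is the strategy representability gap of Fujii (2025), whose Proposition 3.2 bounds it below by $1-1/e$.

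### 3.3 Characterization of mixture models

**Theorem 7 (Number of buckets).** Under Assumption 1, the following hold.

**(1)** Always $\mathrm{OPT}_1\ge\rho\,\mathrm{OPT}_\infty$. More generally, if $0\le j\le q\le n$ and $B\ge\binom nj$, then
$$\mathrm{OPT}_B\ge\big(\rho+0.08\,j/q\big)\,\mathrm{OPT}_\infty .$$

**(2)** For every $q\ge1$ and $n\ge6q$, there is an instance on $n$ features with $\mathrm{OPT}_\infty=f(\mathcal I)>0$ such that, for every $B$,
$$\frac{\mathrm{OPT}_B}{\mathrm{OPT}_\infty}\le\rho+(1-\rho)\,\frac{q+\ln B}{q\,\ln\lfloor n/(3q)\rfloor}.$$

**(3)** Fix $t\in[0,1]$. Let $q\to\infty$, $n/q\to\infty$ and $\ln B=(t+o(1))\,q\ln(n/q)$. The worst-case ratio then lies between $\rho+0.08\,t-o(1)$ and $\rho+(1-\rho)t+o(1)$.

In this regime, there are $(n/q)^{(1+o(1))q}$ possible batches. To improve on one bucket by a constant, a mixture must therefore store a constant power of the number of all batches.

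The next result states the bound for classification losses, and covers generators and routers that inspect feature values. A nonincreasing loss with $L(\mathcal I)\ge mL(\emptyset)>0$ is $(m,1)$-partially monotone in the terminology of Asgaonkar et al. Write $L_\infty=L(\emptyset)-\mathrm{OPT}_\infty$ for the benchmark loss.

**Theorem 8 (Exact loss ratio).** Fix $m\in(0,1)$.

**(1)** If $L$ is $(m,1)$-partially monotone and Assumption 1 holds, some single batch has expected loss at most $\big(\rho+\frac{1-\rho}{m}\big)L_\infty$.

**(2)** For all $q$, $B$ and $\varepsilon>0$, there is a finite classification problem whose Bayes cross-entropy meets these hypotheses, and on which every $B$-bucket method has expected cross-entropy at least $\big(\rho+\frac{1-\rho}{m}-\varepsilon\big)L_\infty$.

### 3.4 Larger budgets and weak submodularity

Extra queries reduce the worst-case gap at a rate that we determine almost exactly.

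**Theorem 9 (Larger batches).** Let $r\ge1$ be an integer. Under Assumption 1,
$$\mathrm{OPT}_1(rq)\ge\Big(1-\frac1{2r+1}\Big)\mathrm{OPT}_\infty(q).$$
For all $r$, $q$ and $B$, some instance satisfying Assumption 1 has
$$\mathrm{OPT}_B(rq)<\Big(1-\frac1{2r+2}\Big)\mathrm{OPT}_\infty(q).$$

A gain is *$\gamma$-weakly submodular* if $\sum_{v\in S}f(v\mid T)\ge\gamma f(S\mid T)$ for all disjoint $S,T$ (Das and Kempe 2011). For the loss, this corresponds to the upper parameter $\overline\gamma=-\gamma$ of Asgaonkar et al. The greedy guarantee $1-e^{-\gamma}$ is continuous at $\gamma=1$. The guarantee for sharing is not.

**Theorem 10 (Weak submodularity).** For all $\gamma\in(0,1)$, $B$ and $\varepsilon>0$, there are a $\gamma$-weakly submodular gain and a distribution of $O$ with $\mathrm{OPT}_B(1)<\varepsilon\,\mathrm{OPT}_\infty(1)$.

## 4 Conclusion

Under a common submodular gain, a fixed number of shared batches guarantees exactly the fraction $(1+1/e)/2$ of the gain obtained by adapting the batch to the observed set. Better hashing, generators or subset selection cannot raise this constant. It would be interesting to find the exact curve in Theorem 7(3), and the decoupling constant for three or more sets.

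# Appendix

## A Limitations

**(1)** The positive results compare with batches chosen from the index set $O$. They do not cover a benchmark that also exploits the observed values, and they assume optimal classifiers. They make no claim about the cost of computing an optimal batch.

**(2)** The classification problems in Theorem 8 have large feature and label alphabets. We do not claim that $\rho$ is tight for conditionally independent features.

**(3)** Our examples place no bound on the lower weak submodularity parameter $\underline\gamma$ of Asgaonkar et al.

## B Additional discussions on related work

**Correlation gaps.** Accumulating independent copies of a random solution is the idea behind the $1-1/e$ bound of Calinescu et al. (2007). Proposition 3(1) uses that idea with two counters. Its converse and the solution of the resulting program are the new steps. Other refinements restrict the function to matroid ranks (Husić et al. 2022) or weaken the independence between elements (Ramachandra 2026).

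**Shared solutions.** Segmentation problems (Kleinberg et al. 2004) choose a few solutions for many users with unrelated objectives. Submodular meta-learning (Adibi et al. 2020) combines a shared part with a personalized part. We use the same split in Theorem 7(1), but compare it with the fully personalized optimum.

**Borrowed constructions.** Theorem 8 uses standard secret sharing (Benaloh and Leichter 1988). Theorem 10 pairs a logarithm with a summable correction, a device that Ward and Feldman (2026) use against the greedy algorithm on matroids.

## C Proofs of all technical results

### C.1 Proof of Proposition 3

**(1)** Put $P=\mathbb Ef(O\cup U)$ and $F(k,l)=\mathbb Ef(T_{k,l})$, and take $(O,U)$ independent of all the copies. The increment
$$F(k,l+1)-F(k,l)=\mathbb Ef(U\mid T_{k,l})$$
is nonnegative and nonincreasing in $l$. The same holds in the first argument. So $P-F$ is nonincreasing and separately convex, and its positive part inherits both properties. This proves (A2).

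For any set $T$, submodularity and monotonicity give
$$f(O\mid T)+f(U\mid T)\ge f(O\cup U\mid T)\ge f(O\cup U)-f(T).$$
Taking $T=T_{k,l}$ and averaging gives
$$\big(P-F(k+1,l)\big)+\big(P-F(k,l+1)\big)\le P-F(k,l).$$
If both terms on the left are positive, this is (A1). Otherwise (A1) holds because $d$ is nonincreasing.

**(2)** Let $R=d(0,0)-g_d$. It is nonnegative and nonincreasing, and $g_d(\emptyset)=0$. It remains to show, for distinct $v,w\notin S$, that
$$R(S+v)+R(S+w)\le R(S)+R(S+v+w).$$
If $S+v$ or $S+w$ is matched, one term on the left vanishes and the other is at most $R(S)$. Suppose that neither is matched. If $v$ and $w$ have different types, the inequality follows from (A1) and $R\ge0$. If they have the same type, then $S+v+w$ is also unmatched, and the inequality is (A2). ∎

### C.2 Proof of Proposition 4

**(1)** Averaging $d$ with its transpose preserves admissibility and both sides of the claim. So assume that $d$ is symmetric. Write
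$$x_k=d(k,0),\qquad s_k=d(k,k-1),$$
and note that $d(k,k+1)=s_{k+1}$.

Fix $k\ge2$. Convexity of $d(k,\cdot)$ on $[1,k+1]$ gives $ks_k\le2d(k,1)+(k-2)s_{k+1}$. By (A1), $d(k,1)\le x_k-x_{k+1}$. Hence
$$k\,s_k\le2(x_k-x_{k+1})+(k-2)s_{k+1}.\tag{1}$$
Convexity on $[0,k+1]$ gives
$$(k+1)s_k\le2x_k+(k-1)s_{k+1}.\tag{2}$$

We combine these inequalities using the weights
$$w_k=\int_0^1t^{k-2}(1-t)^2e^{-t}\,dt\qquad(k\ge2).$$
They are positive and decreasing, and $w_k\le\frac{2}{(k-1)k(k+1)}$. The function $t^{k-1}(1-t)^3e^{-t}$ vanishes at $0$ and $1$, and its derivative is
$$t^{k-2}(1-t)^2e^{-t}\big[(k-1)-(k+3)t+t^2\big].$$
Integrating yields
$$(k-1)w_k-w_{k+1}=(k+2)w_{k+1}-w_{k+2}.\tag{3}$$

Multiply (1) by $w_{k+1}$, multiply (2) by $w_k-w_{k+1}$, and add:
$$\big[(k+1)w_k-w_{k+1}\big]s_k-2w_kx_k\ \le\ \big[(k-1)w_k-w_{k+1}\big]s_{k+1}-2w_{k+1}x_{k+1}.$$
Call the left side $E_k$. By (3), the right side is $E_{k+1}$. Since $d$ is bounded and $w_k=O(k^{-3})$, we have $E_k\to0$. Therefore $E_2\le0$.

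Direct integration gives $w_2=1-2/e$ and $w_3=3-8/e$, so $3w_2-w_3=2/e$. Thus $E_2\le0$ reads
$$s_2\le(e-2)x_2.$$
Put $z=d(1,1)$. By (A2), $2z\le x_1+s_2$. By (A1), $x_2\le x_1-z$. Together these give
$$2z\le x_1+(e-2)(x_1-z),$$
which is $z\le(1-1/e)x_1$.

**(2)** Let $p_k=\Pr[X=k]$ and $\tau_k=\Pr[X\ge k]$. Using $p_{i+1}=p_i/(i+1)$, we obtain
$$\pi_k-\pi_{k+1}=\tau_k,\qquad \pi_{k+1}=\sum_{i>k}(i-k)p_i=\tau_k-k\tau_{k+1},\tag{4}$$
and also
$$\pi_{k+1}=\sum_{i\ge k}(i+1-k)\frac{p_i}{i+1}\le\frac{\pi_k}{k+1}.$$
The last bound shows that $d^\star\ge0$. The successive drops in row $k$ are
$$d^\star(k,l)-d^\star(k,l+1)=\begin{cases}\pi_{k+1},&l<k,\\ \tau_l-k\tau_{l+1},&l\ge k.\end{cases}$$
By (4), the drop at $l=k$ also equals $\pi_{k+1}$. For $l\ge k$, the drop at $l$ exceeds the next one by
$$p_l-kp_{l+1}=p_l\Big(1-\frac{k}{l+1}\Big)\ge0.$$
So every row is convex, and symmetry gives (A2).

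For (A1), symmetry lets us assume $l\le k$. Then
$$d^\star(k,l)-d^\star(k,l+1)=\pi_{k+1}\ge\pi_{k+1}-l\pi_{k+2}=d^\star(k+1,l).$$
Finally, $d^\star(1,0)=d^\star(0,1)=1$ and $d^\star(1,1)=1-1/e$, which gives equality. ∎

### C.3 Proofs of Theorem 5 and Corollary 6

Let $d$ be the array of Proposition 3(1), and put $P=\mathbb Ef(O\cup U)$. Then
$$d(1,0)=P-\mathbb Ef(O),\qquad d(0,1)=P-\mathbb Ef(U),\qquad d(1,1)\ge P-\mathbb Ef(O\cup U').$$
Proposition 4(1) gives the first inequality of the theorem. The second follows from $f(O)+f(U)\ge f(O\cup U)$.

For sharpness, take $f=g_{d^\star}$ and $(O,U)=(\{o_J\},\{u_J\})$ with $J$ uniform in $[N]$. The ratio $\mathbb Ef(O\cup U')/P$ equals $\rho+(1-\rho)/N$.

For the corollary, let $(a_1,a_2)(\theta_1,\theta_2)$ be an optimal pair of actions for the types $\theta_1,\theta_2$. Draw fresh independent types $\theta_1',\theta_2'$, and let the players choose $a_1(\theta_1,\theta_2')$ and $a_2(\theta_1',\theta_2)$. These actions are feasible and independent, and each has the same distribution as in the optimal pair. Apply Theorem 5 to the welfare minus its value at $\emptyset$, and fix the best $\theta_1',\theta_2'$. This gives a ratio of at least $\rho$.

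Conversely, give the first player the type $J$ and the single action $o_J$. Give the second player one type and the actions $u_1,\dots,u_N$. Under $g_{d^\star}$, every strategy has ratio $\rho+(1-\rho)/N$. ∎

### C.4 From arrays to acquisition instances

Under $g_d$, a shared batch could profit from buying elements of type $o$. We prevent this by splitting each of them into several features.

**Lemma 11.** Let $d$ be admissible, and write $P=d(0,0)$, $a=d(1,0)$ and $z=d(1,1)$. Let $M\ge1$ be an integer with $M(a-z)\ge a-d(2,0)$. For all $q\ge1$ and $N\ge2$, there is an instance on $(M+1)Nq$ features that satisfies Assumption 1, has $\mathrm{OPT}_\infty(q)=f(\mathcal I)=qP$, and satisfies, for all $r$ and $B$,
$$\mathrm{OPT}_B(rq)\le q(P-a)+rq(a-z)+z\,\frac{rq+\ln B}{\ln N}.$$

*Proof.* Replace each $o_j$ by $M$ features, called its pieces. For each $j$, choose one piece uniformly at random to act as $o_j$, and ignore the others. The expectation of $g_d$ over these choices is an average of submodular gains, so it is a submodular gain. Let $f$ be the sum of $q$ copies of this function on disjoint ground sets.

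Draw $J_1,\dots,J_q$ independently and uniformly from $[N]$. In copy $c$, the set $O$ consists of all pieces of $o_{J_c}$, and we call $u_{J_c}$ the *key*. Acquiring all $q$ keys gives the value $qP=f(\mathcal I)$.

We have $f(O)=q(P-a)$. The marginal gain of a feature with respect to $O$ is

- $a$ for a key,
- $a-z$ for any other feature of type $u$, and
- $(a-d(2,0))/M\le a-z$ for an unobserved piece.

Let $|U|\le rq$, and let $H_U$ count the keys in $U$. By submodularity,
$$f(O\cup U)\le q(P-a)+rq(a-z)+zH_U.$$

For fixed $U$, the variable $H_U$ is a sum of independent indicators with total mean at most $rq/N$. Hence
$$\mathbb E\,N^{H_U}\le\exp\big((N-1)\,\mathbb EH_U\big)\le e^{rq}.$$
For any $B$ batches, Jensen's inequality now gives
$$N^{\mathbb E\max_bH_{U_b}}\le\sum_b\mathbb E\,N^{H_{U_b}}\le Be^{rq}.$$
Taking logarithms proves the lemma. ∎

### C.5 Proof of Theorem 7

**(1)** Let $U=U(O)$ be an optimal batch, padded to size $q$, and let $U'$ be an independent copy. By Theorem 5, some value of $U'$ achieves $\rho\,\mathrm{OPT}_\infty$.

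For the general claim, we may normalize $\mathrm{OPT}_\infty=1$. Put $t=j/q$. With $d$ as in Proposition 3(1), write
$$a=d(1,0),\qquad a'=d(0,1),\qquad z=d(1,1).$$
Then $1-\mathrm{OPT}_B\le z\le1-\rho$.

A uniform $i$-subset $A'$ of a $q$-set $A$ satisfies $\mathbb Ef(A'\mid T)\ge\frac iq f(A\mid T)$, because expected marginal gains are nonincreasing along a random ordering of $A$. Let $W$ be a uniform $(q-j)$-subset of $U'$, and let $Z$ be a uniform $j$-subset of $U$. Apply this fact to $Z$, using $\mathbb Ef(O\cup W\cup U)\ge1$, and then to $W$:
$$1-\mathbb Ef(O\cup W\cup Z)\le(1-t)\big(1-\mathbb Ef(O\cup W)\big)\le(1-t)\big(ta+(1-t)z\big).$$
The set $W$ is independent of $(O,Z)$. Fix its best value, and use the $\binom nj$ batches $W\cup A$ with $|A|=j$. This shows that
$$1-\mathrm{OPT}_B\le(1-t)\big(ta+(1-t)z\big).\tag{5}$$

Next we bound $a$. By (A1), $d(2,0)\le a-z$ and $d(2,2)\le d(0,2)\le a'-z$. Applying (A2) twice,
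$$4z\le2a'+2d(2,1)\le2a'+d(2,0)+d(2,2)\le a+3a'-2z.$$
Since $a+a'\le1$, it follows that $a\le\frac32-3z$.

Write $z=1-\rho-\eta$ with $\eta\ge0$. If $\eta\ge0.08\,t$, the bound $1-\mathrm{OPT}_B\le z$ suffices. Otherwise, put $c=\frac32-4(1-\rho)=\frac2e-\frac12$. By (5) and the inequality $(1-t)(4t-1)\le t$,
$$1-\mathrm{OPT}_B\le(1-t)\big(1-\rho+ct+(4t-1)\eta\big)\le1-\rho-(1-\rho-c)\,t-(c-0.08)\,t^2 .$$
Here $1-\rho-c=1-\frac5{2e}>0.08$ and $c>0.08$, so the claim follows.

**(2)** Apply Lemma 11 to $d^\star$ with $r=1$ and $N=\lfloor n/(3q)\rfloor$. We have $P=2$, $a=1$, $z=1-1/e$ and $d^\star(2,0)=1/e$. The choice $M=2$ is allowed because $2/e\ge1-1/e$. Add features of zero gain to reach $n$ features, and divide the bound by $2q$.

**(3)** The upper bound follows from (2). For $t=0$, the lower bound follows from (1). For $t>0$, fix $t'\in(0,t)$ and put $j=\lfloor t'q\rfloor$. Then
$$\ln\binom nj\le j\ln(en/j)=(t'+o(1))\,q\ln(n/q),$$
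so (1) eventually applies. Now let $t'$ tend to $t$. ∎

### C.6 Proof of Theorem 8

**(1)** By Theorem 7(1), the best single batch has expected loss at most
$$L(\emptyset)-\rho\,\mathrm{OPT}_\infty=\rho L_\infty+(1-\rho)L(\emptyset).$$
Partial monotonicity gives $L(\emptyset)\le L_\infty/m$.

**(2)** Take $f$ and $O$ from Theorem 7(2). Choose $0=v_0<\dots<v_h=f(\mathcal I)$ so that all values of $f$ occur in the list and consecutive gaps are at most $1$. Let $y_1,\dots,y_h$ be independent bits, where $y_i$ has entropy $v_i-v_{i-1}$ bits. Let $y_0$ be an independent finite variable of entropy $c=\frac m{1-m}f(\mathcal I)$. The label is $y=(y_0,\dots,y_h)$.

For each $i\ge1$ and each $A$ with $f(A)\ge v_i$, draw $|A|$ bits uniformly subject to their parity being $y_i$, using fresh randomness. Give one of these bits to each feature in $A$. The value of a feature is the list of bits it receives. The set $O$ is drawn independently of $(\mathbf x,y)$.

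If $f(S)\ge v_i$, then $\mathbf x[S]$ determines $y_i$. Otherwise $S$ contains none of the sets $A$ used for $y_i$, so the corresponding bits in $\mathbf x[S]$ are independent of $y_i$. The constructions for different $i$ are independent. Thus, for *every* possible value of $\mathbf x[S]$, the posterior entropy of $y$ is
$$L(S)=c+f(\mathcal I)-f(S).$$
This loss has gain $f$ and satisfies $L_\infty=L(\mathcal I)=c=mL(\emptyset)$.

Consider a $B$-bucket method, and condition on its private randomness and on $O$. The bucket $b$ is then a function of $\mathbf x[O]$. So the posterior given everything the method sees is the posterior given $\mathbf x[O\cup U_b]$, which has entropy $L(O\cup U_b)$. Cross-entropy is at least entropy, so the expected loss is at least $L(\emptyset)-\mathrm{OPT}_B$. As $n\to\infty$ with $q$ and $B$ fixed, this is at least
$$c+(1-\rho-o(1))f(\mathcal I)=\Big(\rho+\frac{1-\rho}m-o(1)\Big)L_\infty .$$
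∎

### C.7 Proof of Theorem 9

Let $U=U(O)$ be an optimal batch, and let $d$ be as in Proposition 3(1). By (A2) and then (A1),
$$(2r+1)\,d(1,r)\le\sum_{l=0}^{2r}d(1,l)\le\sum_{l=0}^{2r}\big(d(0,l)-d(0,l+1)\big)\le d(0,0)=\mathrm{OPT}_\infty(q).$$
The union of $r$ independent copies of $U$ has size at most $rq$. Together with $O$, it has expected gain at least $\mathrm{OPT}_\infty(q)-d(1,r)$. Fixing its best value proves the first claim.

For the second claim, put $K=2r+1$ and $h_l=(K-l)_+$. Define
$$d(0,l)=1+\tfrac12h_l(h_l+1),\qquad d(1,l)=h_l,\qquad d(k,l)=0\quad(k\ge2).$$
Condition (A1) holds with equality for $k=0$ and is immediate for $k\ge1$. Each row is convex. Each column is convex because, for integer $h_l$,
$$d(0,l)-2d(1,l)+d(2,l)=\tfrac12(h_l-1)(h_l-2)\ge0.$$
Apply Lemma 11 with $a=K$, $z=K-1$ and $M=K$. As $N\to\infty$, its bound on $\mathrm{OPT}_B(rq)/\mathrm{OPT}_\infty(q)$ tends to
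$$1-\frac{r+1}{(2r+1)(r+1)+1}<1-\frac1{2r+2}.$$
∎

### C.8 Proof of Theorem 10

Take a block of $M$ features and one further feature $u$, the key. If $S$ contains $x$ block features, put
$$g(S)=\psi(x)+\mathbf 1[u\in S]\ln(1+x),\qquad \psi(x)=\frac\gamma{1-\gamma}\sum_{i=1}^xi^{-1/\gamma}.$$
The function $\psi$ is increasing, concave and bounded by a constant $C$ that depends only on $\gamma$.

We check that $g$ is $\gamma$-weakly submodular. Let $T$ and $S$ be disjoint, with $x$ and $s$ block features respectively. If $u\notin S$, the inequality follows from concavity in the number of block features.

If $u\in S$, put $\alpha=\psi(x+1)-\psi(x)$. Then
$$\sum_{v\in S}g(v\mid T)=s\alpha+\ln(1+x),\qquad g(S\mid T)\le s\alpha+\ln(1+x+s).$$
Since $1+x\le(1+x)^{1/\gamma}$,
$$\gamma\ln(1+x+s)-\ln(1+x)=\gamma\ln\frac{1+x+s}{(1+x)^{1/\gamma}}\le\frac{\gamma s}{(1+x)^{1/\gamma}}=(1-\gamma)s\alpha .$$
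This gives $\sum_{v\in S}g(v\mid T)\ge\gamma\,g(S\mid T)$.

Let $f$ be the sum of $N$ copies of $g$ on disjoint ground sets. It is again $\gamma$-weakly submodular. Let $O$ be a uniformly random block. Acquiring its key shows that $\mathrm{OPT}_\infty(1)\ge\ln(1+M)$.

Acquiring any other feature leaves the gain at most $2C$. A list of $B$ singletons contains the right key with probability at most $B/N$. Therefore
$$\frac{\mathrm{OPT}_B(1)}{\mathrm{OPT}_\infty(1)}\le\frac{2C}{\ln(1+M)}+\frac BN,$$
which is below $\varepsilon$ for large $M$ and $N$. ∎
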